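# A sharp threshold for singular controls in time-changed forward-backward control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the control enters a time-changed forward-backward system affinely, the maximum principle of Chen, Ye and Chen says nothing at times when the switching function $H_v$ vanishes. We determine when these times are negligible. The control is scalar and bounded. The clock is the inverse of a driftless subordinator with infinite Lévy measure $\nu$ of unbounded support, and the controller knows its path. For smooth systems with no other noise, the answer depends on an integer $m$ computed from the Hamiltonian. If $\int_0^1z^{1/m}\nu(dz)<\infty$, a strict singular arc of a unique classical optimum survives, with positive probability, on a set of positive measure. If the integral diverges and the dependence on calendar time is nondegenerate, every optimal control is bang-bang. For Fuller's problem of order $k$, started at rest, with a linearly moving target and an $\alpha$-stable subordinator, $H_v$ almost surely has finitely many zeros when $k\alpha>1$. When $k\alpha<1$, its zeros form a nowhere dense set of positive measure with positive probability. A cash management problem with centred compound Poisson shocks has the bang-bang threshold $\alpha=1/2$.

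**AMS Subject Classification:** 49K30, 49K45, 60G52, 93E20

## 1. Introduction

A maximum principle is useful to the extent that it identifies the optimal control. If the Hamiltonian is affine in a control $v\in[-1,1]$, it gives $v=-\operatorname{sgn}H_v$ and is silent on the zero set of $H_v$. In classical problems this set often contains intervals, called singular arcs [10]. An optimal control may switch infinitely often while approaching such an arc, as in Fuller's problem [8, 15]. For generic single-input time-optimal problems, however, the control is smooth outside a countable set [5].

Time-changed systems run on an operational time $E_t$, the inverse of a subordinator $D$, and stand still during the jumps of $D$ [11]. If their coefficients depend on calendar time $t$, those coefficients keep changing during each standstill. Seen in operational time, the system receives a dense sequence of small shocks.

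Maximum principles for time-changed systems were obtained by Di Nunno and Sjursen [7], Nane and Ni [14], and Zhang and Chen [16, 17]. The last of these covers driftless subordinators and nonconvex control sets. Chen, Ye and Chen [6] treat forward-backward systems with convex control sets and coefficients depending on both $t$ and $E_t$. To our knowledge, the size of the set on which these principles are silent has not been studied.

We study it for the system of [6] with the Brownian and Poisson terms removed:

$$
\begin{cases}
dX_t=f(t,E_t,X_t,v(t))\,dE_t,& X_0=x_0,\\
-dY_t=g(t,E_t,X_t,Y_t,v(t))\,dE_t,& Y_T=\phi(X_T).
\end{cases}\tag{1.1}
$$

The solutions in [6, Theorem 2.2] are built by fixing the path of $D$. Accordingly, our controller knows that path from the start. We ask whether the necessary condition [6, Theorem 3.1] can be improved to a bang-bang principle, and whether an optimum still exists when $[-1,1]$ is replaced by $\{-1,1\}$.

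Theorem 3.2 gives a lower bound on the measure of the singular set, and Theorem 3.1 gives the matching bang-bang principle. For nondegenerate problems with a strict singular arc, both improvements hold exactly when $\int_0^1z^{1/m}\nu(dz)=\infty$. Informally, a jump of size $z$ takes operational time $z^{1/m}$ to repair, and the test asks whether the repair times are summable.

For the tracking problem of Section 4 and an $\alpha$-stable subordinator, we obtain three regimes.

| Regime | Zeros of $H_v$ in operational time |
|---|---|
| $k\alpha<1$ | Nowhere dense and of positive measure, with positive probability |
| $k\alpha=1$ | Null almost surely; for slow targets, of dimension near $1$ with positive probability |
| $k\alpha>1$ | Finite almost surely |

Thus a convex problem with polynomial data can have a unique optimal control that is not Riemann integrable. On the other hand, Fuller's chattering ($k=2$) disappears when $\alpha>1/2$.

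The closest result we know is due to Abramson and Evans [1], who decide when a Lévy path touches its Lipschitz minorant on a set of positive measure. They use the regenerative property of that set. We use a deterministic energy estimate, in the spirit of compact-support arguments for higher-order equations [3], together with an iteration of ε-regularity type. The finiteness proof uses a sign-flipping argument of Littlewood–Offord type.

Section 2 states the problem, collects facts about the clock and passes to operational time. Section 3 proves the threshold. Section 4 treats the tracking problem. Section 5 restores Poisson noise in a cash management problem and shows why the information assumption matters. Brownian noise is not treated.

## 2. Problem formulation

Fix $T>0$. Let $D$ be a driftless subordinator whose Lévy measure satisfies $\nu(0,\infty)=\infty$ and $\nu(T,\infty)>0$. Put

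$$
E_t=\inf\{s:D_s>t\},\qquad \zeta=E_T,\qquad \nu_m=\int_0^1z^{1/m}\,\nu(dz).
$$

The Laplace exponent of $D$ is unbounded, so Chernoff's bound shows that $\zeta$ has all exponential moments. We call $D$ $\alpha$-stable if $\nu(dz)$ is a positive multiple of $z^{-1-\alpha}dz$, with $0<\alpha<1$. In that case $\nu_m<\infty$ exactly when $m\alpha<1$. We write $|A|$ for Lebesgue measure, $\dim$ for Hausdorff dimension, and $C$ for constants whose value may vary.

Until Section 5, an admissible control is a $\mathcal B[0,T]\otimes\sigma(D)$-measurable process with values in $[-1,1]$.

**Problem 2.1.** Subject to (1.1), minimize

$$
J(v)=\mathbb E\Big[\int_0^Tl(t,E_t,X_t,Y_t,v(t))\,dE_t+h(X_T)+\gamma(Y_0)\Big].
$$

**Assumption 2.1.** The coefficients are deterministic and smooth, and $f,g,l$ are affine in $v$. Uniformly in the other variables:

1. the first derivatives of $f,g,\phi$ in $(x,y)$ are bounded;
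2. those of $l,h,\gamma$ grow at most linearly;
3. $f,g,l$ are bounded at $(x,y)=0$.

The Hamiltonian is $H=\langle q,f\rangle-\langle p,g\rangle+l$. Let $s$ denote operational time, put $w=(s,x,y,q,p)$, and write

$$
(1,H_q,H_p,-H_x,-H_y)=F_0(t,w)+vF_1(t,w).
$$

The fields $F_0,F_1$ act as derivations in $w$, with $t$ fixed. Define

$$
\Phi_0=H_v,\qquad \Phi_{i+1}=F_0\Phi_i.
$$

**Assumption 2.2.** An even integer $n\ge2$ and an integer $0\le j<n$ satisfy

$$
F_1\Phi_i\equiv0\quad(i\le n-2),\qquad \partial_t\Phi_i\equiv0\quad(i<j).
$$

We put $m=n-j$.

So the control does not appear before the $n$-th derivative of $H_v$, and calendar time does not appear before the $j$-th. Since $F_1\Phi_0$ is the Poisson bracket of $H_v$ with itself, every system satisfies Assumption 2.2 with $n=m=2$ and $j=0$.

### 2.1 Preliminaries

A *calendar* $(\tau,\ell)$ is a nondecreasing function $\tau:[0,\ell)\to[0,T]$ with $\tau_s=\sum_{0<a\le s}\Delta\tau_a$. Put

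$$
S_m(\tau)=\sum_{s<\ell}(\Delta\tau_s)^{1/m},
$$

so that $\sup\tau\le S_m(\tau)^m$. The pair $(D,\zeta)$ is a calendar.

The first lemma collects standard facts; compare [4, Chapter III].

**Lemma 2.1.**

(a) If $\nu_m=\infty$, then almost surely $\limsup_{\rho\downarrow0}\rho^{-m}(D_{s+\rho}-D_s)\ge1$ for almost every $s$.

(b) If $\nu_m<\infty$, then $\mathbb P(a<\zeta<b,\ S_m(D)\le\eta)>0$ for all $0<a<b$ and $\eta>0$. This always applies with $m=1$.

(c) Let $D$ be $\alpha$-stable and $k\alpha>1$. Almost surely, within any bounded set, every open interval of sufficiently small length $\rho$ contains a jump larger than $\rho^k$.

*Proof.* (a) Fix $s$ and $\eta>0$. The number of $\rho\in(0,\eta)$ with $\Delta D_{s+\rho}\ge\rho^m$ is Poisson with mean $\int(z^{1/m}\wedge\eta)\,\nu(dz)=\infty$. Now apply Fubini's theorem.

(b) We may assume $\eta^m<T$. Choose $z_0<T$ with $b\int_0^{z_0}z^{1/m}\nu(dz)<\eta$. The following events are independent and have positive probability:

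- the first jump larger than $T$ occurs in $(a,b)$;
- no jump with size in $(z_0,T]$ occurs before $b$;
- the smaller jumps before $b$ satisfy $\sum(\Delta D_s)^{1/m}\le\eta$.

Their intersection is contained in the required event.

(c) An interval of length $2^{-i}$ has no jump larger than $(4\cdot2^{-i})^k$ with probability $\exp(-c\,2^{i(k\alpha-1)})$, where $c>0$. Apply the Borel–Cantelli lemma to dyadic intervals. ∎

Given a compact interval $I$ of positive length and $r>0$, put $I_r=I+[-r,r]$. When $\tau$ is defined on $I_r$, let

$$
G(\tau,\Lambda)=\{s\in I:\ \tau_{(s+\rho)-}-\tau_{s-\rho}\le\Lambda\rho^m\ \text{ for }\rho=r,\,r/2,\,r/4,\dots\}.\tag{2.1}
$$

This is a compact set of *slow points*. Such points are well studied; see [13]. We prove the version we need by the usual second moment method.

**Lemma 2.2.** Let $D$ be $1/m$-stable, $I_r\subset(0,\infty)$ and $0<\beta<1$. Then $\mathbb P(\dim G(D,\Lambda)\ge\beta)\to1$ as $\Lambda\to\infty$.

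*Proof.* By scaling, each condition in (2.1) has probability $\mathbb P(D_2\le\Lambda)=:2^{-\vartheta}$, and $\vartheta\to0$ as $\Lambda\to\infty$. Let $G_M$ be the compact set defined by the conditions with $\rho\ge r2^{-M}$. The probability $P_M=\mathbb P(s\in G_M)$ does not depend on $s\in I$.

For $s\ne s'$, let $i\ge0$ be least with $2r2^{-i}\le|s-s'|$. The conditions with $\rho\le r2^{-i}$ at $s$ are independent of those at $s'$. All the conditions are decreasing events for the Poisson process of jumps, so they are positively correlated by the Harris inequality [12, Theorem 20.4]. Hence

$$
\mathbb P(s,s'\in G_M)\le(2^{i\vartheta}P_M)^2\le P_M^2\Big(1\vee\frac{4r}{|s-s'|}\Big)^{2\vartheta}.
$$

The measure $\mu_M=(P_M|I|)^{-1}\mathbf 1_{G_M}\,ds$ has mean mass $1$. The variance of its mass tends to $0$ with $\vartheta$, uniformly in $M$. Its expected $\beta$-energy is bounded uniformly in $M$ and in small $\vartheta$.

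Fix $\eta>0$. For small $\vartheta$ and a suitable $R$, each $\mu_M$ has mass in $[1/2,3/2]$ and energy at most $R$ with probability at least $1-\eta$. With at least the same probability, this holds for infinitely many $M$. A weak limit is then a nonzero measure of finite $\beta$-energy on $\bigcap_MG_M$. Frostman's energy criterion finishes the proof. ∎

We also use the uniform dimension theorem of Hawkes and Pruitt [9]. If $D$ is $\alpha$-stable, then almost surely

$$
\dim D(A)=\alpha\dim A\quad\text{simultaneously for all Borel }A\subset[0,\infty).\tag{2.2}
$$

### 2.2 Duality

For a calendar $(\tau,\ell)$, let $P(\tau,\ell)$ be the deterministic problem on $[0,\ell]$ obtained by replacing $(t,E_t,dE_t,v(t))$ by $(\tau_s,s,ds,u_s)$. Its state and adjoint equations are

$$
\dot w=F_0(\tau_s,w)+u_sF_1(\tau_s,w),
$$

with $x(0)=x_0$, $y(\ell)=\phi(x(\ell))$, $p(0)=-\gamma_y(y(0))$ and $q(\ell)=(h_x-\phi_x^{\mathsf T}p)(\ell)$. They can be solved uniquely in the order $x,y,p,q$.

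The switching function is $\varphi_0(s)=\Phi_0(\tau_s,w_s)$. Integration by parts shows that the derivative of the cost in the direction $\tilde u-u$ is $\int_0^\ell\varphi_0(\tilde u-u)\,ds$. Optimal controls therefore satisfy the maximum condition of [6]:

$$
u_s\varphi_0(s)=-|\varphi_0(s)|\quad\text{for almost every }s.\tag{2.3}
$$

**Lemma 2.3.** Let Assumption 2.1 hold.

(a) Problem 2.1 has a solution. A control $v$ is optimal if and only if $u_s=v(D_s)$ solves $P(D,\zeta)$ almost surely. Restricting controls to $\{-1,1\}$ does not change the infimum.

(b) Suppose $P(0,L)$ has a unique optimal control, with trajectory $\bar w$. If $\sup\tau\to0$ and $\ell\to L$, then all optimal trajectories $w$ of $P(\tau,\ell)$ converge to $\bar w$, uniformly on compact subsets of $[0,L)$.

*Proof.* Let $\mathcal K$ be the unit ball of $L^\infty(0,\infty)$ with its compact metrizable weak-star topology. Extend calendars by their last value. Suppose that $u$ converges in $\mathcal K$, that $\tau$ converges uniformly, and that $\ell$ converges. By Grönwall's inequality the trajectories are bounded and uniformly Lipschitz. The equations are affine in $u$, so every limit point solves the limiting equations. Thus trajectory and cost are continuous in $(u,\tau,\ell)$. Limits of minimizers are minimizers, which gives (b).

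For (a), use $\int_0^Ta(t)\,dE_t=\int_0^\zeta a(D_s)\,ds$ and $E_{D_s}=s$. These show that $J(v)$ is the expected cost of $u$ in $P(D,\zeta)$, and this cost is bounded by $Ce^{C\zeta}$. Every measurable $u$ arises from $v(t)=u_{E_t}$.

A function that is measurable in $\omega$ and continuous on a compact metric space has a measurable minimizer [2, Theorem 18.19]. Taking upper limits of local averages gives a jointly measurable version of it. This proves the first two claims. The last follows because $\mathcal K$ has a countable dense set of $\{-1,1\}$-valued functions. ∎

## 3. Singular controls

### 3.1 An energy method for switching functions

A *chain of length $n$* on an interval consists of càdlàg functions $\varphi_0,\dots,\varphi_{n-1}$ with absolutely summable jumps, and a bounded measurable function $\varphi_n$, such that

$$
\varphi_i(b)-\varphi_i(a)=\int_a^b\varphi_{i+1}\,ds+\sum_{a<s\le b}\Delta\varphi_i(s),\qquad i<n.
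$$

Iteration gives Taylor's formula:

$$
\varphi_i(b)=\sum_{k=0}^{n-1-i}\Big[\frac{(b-a)^k}{k!}\varphi_{i+k}(a)+\sum_{a<s\le b}\frac{(b-s)^k}{k!}\Delta\varphi_{i+k}(s)\Big]+\int_a^b\frac{(b-s)^{n-1-i}}{(n-1-i)!}\varphi_n\,ds.\tag{3.1}
$$

Let $Z=\{\varphi_0=0\}$. We have $\varphi_i'=\varphi_{i+1}$ almost everywhere, and a derivative vanishes almost everywhere on a level set. Hence

$$
\varphi_0=\dots=\varphi_n=0\quad\text{almost everywhere on }Z.\tag{3.2}
$$

A chain is *driven by $\tau$ at level $j$* if

$$
\Delta\varphi_i(s)=\int_{\tau_{s-}}^{\tau_s}\Gamma_i(t,s)\,dt,
$$

where the $\Gamma_i$ are bounded and continuous and $\Gamma_i=0$ for $i<j$. We then put $Z^*=\{s\in Z:\Gamma_j(\tau_s,s)\ne0\}$.

Under Assumption 2.2, the chain rule shows that every trajectory of $P(\tau,\ell)$ yields such a chain:

$$
\varphi_i=\Phi_i(\tau_s,w_s)\ \ (i<n),\qquad \varphi_n=(\Phi_n+u_sF_1\Phi_{n-1})(\tau_s,w_s),\qquad \Gamma_i=\partial_t\Phi_i(t,w_s).\tag{3.3}
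$$

For $\tau=D$, the measure $|Z|$ is the $dE$-measure of the calendar times at which $H_v=0$.

**Lemma 3.1.** Almost surely, the following hold for every chain of length $n$ driven by $D$ at level $j=n-m$ on a subinterval of $[0,\zeta)$.

(a) $Z^*$ is nowhere dense.

(b) If $\nu_m=\infty$, then $|Z^*|=0$.

(c) If $D$ is $\alpha$-stable and $m\alpha>1$, then $\dim Z^*=0$.

*Proof.* (a) Suppose $Z^*$ is dense in an open interval. Right continuity and (3.2) give $\varphi_j\equiv0$ there. But just to the right of a point of $Z^*$, every jump of $D$ is a jump of $\varphi_j$, and the jumps of $D$ are dense.

For the other parts, let $s_0\in Z^*$ be a continuity point of $D$, and put $\Gamma=\Gamma_j(D_{s_0},s_0)\neq0$. As $a<b$ tend to $s_0$, formula (3.1) gives

$$
\varphi_j(b)=\sum_{k=0}^{m-1}\frac{(b-a)^k}{k!}\varphi_{j+k}(a)+(\Gamma+o(1))(D_b-D_a)+O\Big((b-a)^{m-1}\int_a^b|\varphi_n|\Big).\tag{3.4}
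$$

(b) Let $Z'$ be the set of continuity points of $D$ in $Z^*$ at which all the $\varphi_i$ vanish. By (3.2), $|Z'|=|Z^*|$. Let $s_0\in Z'$ be a density point of $Z'$. Then $\int_{s_0}^b|\varphi_n|=o(b-s_0)$, so (3.4) gives $D_b-D_{s_0}=o((b-s_0)^m)$ for $b\in Z'$.

For small $\rho$, the set $Z'$ meets $[s_0+\rho,s_0+2\rho]$. By monotonicity, $D_{s_0+\rho}-D_{s_0}=o(\rho^m)$. Such points form a null set by Lemma 2.1(a).

(c) Remove from $Z^*$ the isolated points of $Z$, the jump times of $D$ and the endpoints of the interval. These form a countable set. At a remaining point, $\varphi_0$ has a Taylor expansion of order $j$ and its zeros accumulate. Therefore $\varphi_0=\dots=\varphi_j=0$ there.

Split the remaining set into $A_1,\dots,A_m$. For $k<m$, a point lies in $A_k$ if $k$ is the least index with $\varphi_{j+k}\neq0$. The other points form $A_m$. Let $a<b$ in $A_k$ tend to $s_0\in A_k$. By (3.4), the ratio $(D_b-D_a)/(b-a)^k$ has a finite nonzero limit if $k<m$, and is bounded if $k=m$. Let $A$ be the part of $A_k$ in a small neighbourhood of $s_0$.

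- If $k=m$, then (2.2) gives $\alpha\dim A\le(\dim A)/m$, so $\dim A=0$.
- If $k=1$, then $D$ is bi-Lipschitz on $A$. Thus $\alpha\dim A=\dim A$, and again $\dim A=0$.
- If $1<k<m$, take $a<b<b'$ in $A$ and put $\theta=(b-a)/(b'-a)$. Additivity of increments forces $\theta^k+(1-\theta)^k$ to be close to $1$. Given $\eta\in(0,1/2)$, a small neighbourhood therefore ensures $\min(\theta,1-\theta)\le\eta$. Every subset of $A$ of diameter $\rho$ is then covered by two intervals of length $\eta\rho$. Hence $\dim A\le\log2/\log(1/\eta)$.

Cover each $A_k$ by countably many such neighbourhoods, and let $\eta\to0$. ∎

The next lemma is deterministic. It supplies all our lower bounds.

**Lemma 3.2.** Let $n$ be even, $1\le m\le n$ and $K\ge1$. There is $\eta=\eta(n,K)>0$ with the following property. Let $r\le1$, and let a chain on $I_r$ satisfy

$$
|\varphi_n|\le K,\qquad(-1)^{n/2-1}\varphi_0\varphi_n\ge|\varphi_0|/K\quad\text{almost everywhere},\tag{3.5}
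$$

$$
|\Delta\varphi_i|\le K\mathbf 1_{\{i\ge n-m\}}\Delta\tau\quad(i<n),\qquad\int_{I_r}|\varphi_0|\le\eta r^{n+1},\tag{3.6}
$$

for some calendar $\tau$. Then $G(\tau,\eta)\subset Z$, and

$$
|Z\cap I|\ge|I|-10\,\eta^{-1/m}S_m(\tau).\tag{3.7}
$$

If $\tau=0$, the restriction $r\le1$ is unnecessary.

*Proof.* Put $\eta=\delta^{n+1}/K$, where $1/(4\delta)$ is a large integer chosen below. Here $C$ depends only on $n$ and $K$.

Fix $s_0\in G(\tau,\eta)$. For $\rho\in\{r,r/2,\dots\}$, set

$$
\psi_i(s)=\rho^{i-n}\varphi_i(s_0+\rho s),\qquad|s|<1.
$$

This chain satisfies (3.5). For $i<n$, the absolute jumps of $\psi_i$ sum to at most $\delta^{n+1}$. We claim that, for every such $\rho$,

$$
\int_{-1}^1|\psi_0|\le\delta^n.\tag{3.8}
$$

This holds for $\rho=r$ by (3.6). Assume it holds for $\rho$.

Use (3.1) and the equivalence of norms on polynomials of degree less than $n$. For $|a|\le3/4$, $0<d\le1/4$ and $i<n$, we get

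$$
d^i|\psi_i(a)|\le C\Big(\frac1d\int_a^{a+d}|\psi_0|+d^n+\delta^{n+1}\Big).\tag{3.9}
$$

Taking $d=1/4$ gives $|\psi_i|\le C$ on $[-3/4,3/4]$.

Divide each of $[-3/4,-1/2]$ and $[1/2,3/4]$ into intervals of length $\delta$. By (3.8), one interval on each side has $\int|\psi_0|\le4\delta^{n+1}$. Let $a$ and $b$ be their left endpoints. Taking $d=\delta$ in (3.9) gives

$$
|\psi_i(a)|+|\psi_i(b)|\le C\delta^{n-i}.
$$

Now define

$$
Q=\sum_{i=0}^{n/2-1}(-1)^{n/2-1-i}\,\psi_i\psi_{n-1-i}.
$$

Then $|Q(a)|+|Q(b)|\le C\delta^{n+1}$. The absolute jumps of $Q$ in $(a,b]$ also sum to at most $C\delta^{n+1}$. The continuous part of $Q$ is absolutely continuous, and its derivative telescopes to

$$
\psi_{n/2}^2+(-1)^{n/2-1}\psi_0\psi_n\ge|\psi_0|/K.
$$

Consequently $2^{n+1}\int_{-1/2}^{1/2}|\psi_0|\le C\delta^{n+1}$. Choose $\delta$ with $C\delta\le1$. The last inequality then gives (3.8) for $\rho/2$, which proves the claim.

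Letting $\rho\to0$ and using right continuity, we obtain $\varphi_0(s_0)=0$.

Finally, every point of $I\setminus G(\tau,\eta)$ is the centre of an open interval, of radius $\rho\le r$, whose jumps sum to more than $\eta\rho^m$. By Vitali's lemma, disjoint intervals $O_i$ of this kind, with radii $\rho_i$, have fivefold enlargements covering that set. Subadditivity of $z^{1/m}$ gives

$$
|I\setminus G(\tau,\eta)|\le10\sum_i\rho_i\le10\,\eta^{-1/m}\sum_i\sum_{s\in O_i}(\Delta\tau_s)^{1/m}.
$$

This proves (3.7). ∎

### 3.2 Main results

**Theorem 3.1 (Bang-bang principle).** Let Assumptions 2.1 and 2.2 hold, and suppose that $\partial_t\Phi_j$ never vanishes. For every optimal control, almost surely:

(a) $Z$ is nowhere dense;

(b) if $\nu_m=\infty$, then $H_v\ne0$ and $v=-\operatorname{sgn}H_v$ for $dE$-almost every $t$;

(c) if $D$ is $\alpha$-stable and $m\alpha>1$, then $\dim Z=0$.

*Proof.* For the chain (3.3) we have $Z=Z^*$. Apply Lemma 3.1 and (2.3). ∎

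The lower bound starts from a singular arc of the classical problem in which calendar time is frozen at $0$.

**Assumption 3.1 (Strict singular arc).** For some $L>0$, the problem $P(0,L)$ has a unique optimal control. On a nonempty open interval $I^0\subset(0,L)$, its trajectory satisfies

$$
\Phi_0(0,\bar w_s)=0,\qquad|\Phi_n(0,\bar w_s)|<(-1)^{n/2}F_1\Phi_{n-1}(0,\bar w_s).
$$

The inequality combines the strict generalized Legendre–Clebsch condition [10] with the requirement that the singular control lie in $(-1,1)$.

**Theorem 3.2 (Lower bound).** Let Assumptions 2.1, 2.2 and 3.1 hold. Let $I\subset I^0$ be a compact interval of positive length, and let $0<\beta<1$.

(a) Suppose $\nu_m<\infty$. On an event of positive probability, every optimal control satisfies

$$
|Z\cap I|\ge\beta|I|,\qquad|u|<1\ \text{ almost everywhere on }Z\cap I.
$$

Problem 2.1 with control set $\{-1,1\}$ has no solution.

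(b) Suppose $D$ is $1/m$-stable, and replace the calendar argument $t$ of $f,g,l$ by $\varepsilon t$. For all sufficiently small $\varepsilon>0$, on an event of positive probability, every optimal control satisfies $\dim(Z\cap I)\ge\beta$.

*Proof.* Choose $r\le1$ with $I_r\subset I^0$. There are $t_0>0$, $K\ge1$ and a compact neighbourhood $\mathcal W$ of $\bar w(I_r)$ such that, on $[0,t_0]\times\mathcal W$,

$$
(-1)^{n/2}F_1\Phi_{n-1}-|\Phi_n|\ge1/K,\qquad|\Phi_n|+|F_1\Phi_{n-1}|\le K,\qquad|\partial_t\Phi_i|\le K\quad(i<n).
$$

Take $\eta$ from Lemma 3.2. By Lemma 2.3(b), there is $\eta_1\in(0,t_0)$ with the following property. If

$$
|\ell-L|\le\eta_1,\qquad\sup\tau\le\eta_1,\tag{3.10}
$$

then $I_r\subset(0,\ell)$, and every optimal trajectory of $P(\tau,\ell)$ stays in $\mathcal W$ during $I_r$ and satisfies (3.6). By (2.3) and (3.3),

$$
(-1)^{n/2-1}\varphi_0\varphi_n\ge\big((-1)^{n/2}F_1\Phi_{n-1}-|\Phi_n|\big)|\varphi_0|.
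$$

So (3.5) also holds, and Lemma 3.2 applies whenever (3.10) does.

(a) By Lemma 2.1(b), with positive probability $|\zeta-L|\le\eta_1$ and $S_m(D)$ is as small as we wish. Then (3.10) holds, and (3.7) gives $|Z\cap I|\ge\beta|I|$. By (3.2), $|u|=|\Phi_n/F_1\Phi_{n-1}|<1$ almost everywhere on $Z\cap I$. By Lemma 2.3(a), a solution with values in $\{-1,1\}$ would also solve Problem 2.1, which is impossible.

(b) The pathwise problem is now $P(\varepsilon D,\zeta)$. For small $\varepsilon$, condition (3.10) holds on $\{|\zeta-L|\le\eta_1\}$. This event has positive probability and does not depend on $\varepsilon$. On it, $Z\supset G(D,\eta/\varepsilon)$. Apply Lemma 2.2. ∎

**Corollary 3.1.** Let Assumptions 2.1, 2.2 and 3.1 hold, and suppose that $\partial_t\Phi_j$ never vanishes. The following are equivalent:

1. $\int_0^1z^{1/m}\nu(dz)=\infty$.
2. Along every optimal control, $H_v\neq0$ for $dE$-almost every $t$, almost surely.
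3. Problem 2.1 with control set $\{-1,1\}$ has a solution.

*Proof.* Theorem 3.1 gives $1\Rightarrow2$. Lemma 2.3(a) and (2.3) give $2\Rightarrow3$. Theorem 3.2(a) gives $3\Rightarrow1$. ∎

For example, take any problem that satisfies the three assumptions and does not depend on $t$. Add $\varepsilon tv$ to its running cost, with $\varepsilon\ne0$. The fields $F_0,F_1$ are unchanged, $j=0$ and $\partial_t\Phi_0=\varepsilon$. For an $\alpha$-stable subordinator, the perturbation makes the optimal controls bang-bang exactly when $\alpha\ge1/n$, whatever the size of $\varepsilon$.

## 4. Application to Fuller's problem with a moving target

Fix $k\ge1$, $\varepsilon>0$ and $x_0\in\mathbb R$. Consider

$$
dX^i_t=X^{i+1}_t\,dE_t\quad(i<k),\qquad dX^k_t=v(t)\,dE_t,\qquad X_0=(x_0,0,\dots,0).
$$

**Problem 4.1.** Minimize $\frac12\mathbb E\int_0^T(X^1_t-\varepsilon t)^2\,dE_t$ over $|v|\le1$.

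In operational time, $x=X^1$ is the $L^2(0,\zeta)$-projection of $\varepsilon D$ onto the closed convex set of functions with the given initial data and $|x^{(k)}|\le1$. The optimal control is therefore unique. For $k=2$ and a fixed target, this is Fuller's problem with a free endpoint.

**Theorem 4.1.** Let $D$ be $\alpha$-stable.

(a) If $k\alpha<1$, then with positive probability $Z$ is nowhere dense and has positive measure, and no version of $u$ is Riemann integrable.

(b) If $k\alpha=1$, then $|Z|=0$ almost surely. For each $\beta<1$ and all sufficiently small $\varepsilon$, we have $\dim Z\ge\beta$ with positive probability.

(c) If $k\alpha>1$, then almost surely $Z$ is finite, and the optimal control is bang-bang with finitely many switches.

*Proof of (a) and (b).* Direct computation gives

$$
\Phi_i=(-1)^iq_{k-i}\quad(i<k),\qquad\Phi_k=(-1)^k(x_1-\varepsilon t),\qquad\Phi_{k+i}=(-1)^kx_{i+1}\quad(1\le i<k).
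$$

Also $\Phi_{2k}=0$ and $F_1\Phi_{2k-1}=(-1)^k$. Thus $n=2k$, $j=m=k$, and $\partial_t\Phi_j\ne0$.

To check Assumption 3.1, take a control $\tilde u$ with $|\tilde u|\le1/2$ whose trajectory $\tilde x$ comes to rest at $0$ in finite time. For the optimum $(\bar u,\bar x)$ of $P(0,L)$, condition (2.3) gives

$$
\frac12\int_0^L|\varphi_0|\le\int_0^L\varphi_0(\tilde u-\bar u)=\int_0^L\bar x(\tilde x-\bar x)\le\frac14\int_0^\infty\tilde x^2.
$$

The bound does not depend on $L$. For large $L$, Lemma 3.2 with $\tau=0$ and $r=L/4$ gives $\varphi_0=0$ on $[L/3,2L/3]$. So Assumption 3.1 holds, and Theorems 3.1 and 3.2 apply.

In case (a), $u=0$ almost everywhere on $Z$, and $|u|=1$ almost everywhere on its open dense complement. Every version of $u$ is therefore discontinuous at all density points of $Z$.

*Proof of (c).* Replacing $(D,T)$ by $(\varepsilon D,\varepsilon T)$, we may take $\varepsilon=1$. Put $e=x-D$ on $[0,\zeta)$.

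**Step 1. Short perturbations barely move the projection.** If $|\xi^{(k)}|\le2$ on $[0,\ell]$, Taylor's formula gives

$$
\|\xi\|_\infty\le C\big(d^{-1/2}\|\xi\|_2+d^k\big),\qquad0<d\le\ell.
$$

Projection onto a convex set is a contraction in $L^2$. Take $d$ to be a small multiple of $z^{1/k}$. For each $\vartheta\in(0,1)$, we obtain $c_1\in(0,1]$ with the following property.

> (S) Suppose two targets on $[0,\ell]$ differ by at most $z$, and only on a set of measure at most $c_1z^{1/k}$. If $z^{1/k}\le\ell$, their projections differ everywhere by at most $\vartheta z$.

**Step 2. A crossing estimate.** Fix $\eta>0$. We show that, for $a\ge\eta$ and $0<\delta\le1$,

$$
\mathbb P\big(D_{a+\eta}\le T,\ |e(a)|\le\Delta\big)\le C\delta,\qquad\text{where }\Delta=D_{a+\delta}-D_a.\tag{4.1}
$$

Here $C$ does not depend on $a$ or $\delta$.

Choose $\sigma\in(\alpha,1)$ and put $\lambda=2^{-1/\sigma}<1/2$. Choose $\vartheta\in(0,1)$ so small that

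$$
c_0:=1-\vartheta-(1+\vartheta)^2\frac{\lambda}{1-\lambda}>0.
$$

Put $\rho_i=c_1\lambda^{i/k}/3$, and fix $i_0$ with $\lambda^{i_0/k}\le\eta$. For each $i\ge i_0$ with $\rho_i\ge\delta$, consider the jumps of $D$ with size in $[\lambda^i,(1+\vartheta)\lambda^i]$ and time in

$$
(a-\rho_i,a)\cup(a+\delta,a+\delta+\rho_i).
$$

If there are any, mark the one closest to $a+\delta/2$. Let $R$ count the indices for which there are none. The size classes are disjoint, so for some $c>0$,

$$
\mathbb E\,2^R\le\prod_{i\ge i_0}\big(1+\exp(-c\lambda^{i(1/k-\alpha)})\big)<\infty.
$$

The product converges because $k\alpha>1$. Also, $R$ is independent of $\Delta$.

Fold these time windows about $a+\delta/2$. Given the folded Poisson configuration, the sides of the jumps are independent fair signs. The marking depends only on the folded configuration. Condition on everything except the sides of the marked jumps. This fixes $R$, $\Delta$ and the event $\{D_{a+\eta}\le T\}$. On that event it also fixes $\zeta$, and $\zeta\ge2\eta$.

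Moving the marked jump of index $i$ from right to left raises $D_a$ by its size $z$. It changes the target only on an interval of length at most $3\rho_i\le c_1z^{1/k}$. By (S), whatever the other sides are, $e(a)$ decreases by an amount between $(1-\vartheta)\lambda^i$ and $(1+\vartheta)^2\lambda^i$.

Two patterns of sides that first differ at index $i$ therefore give values of $e(a)$ at least $c_0\lambda^i$ apart. Let $i_1$ be the first $i\ge i_0$ with $\rho_i<\delta$ or $c_0\lambda^i\le2\Delta$. All patterns with $|e(a)|\le\Delta$ agree at the marked indices below $i_1$. Their conditional probability is at most

$$
2^{R+i_0-i_1}\le C\,2^R\min\{1,(\Delta+\delta^k)^\sigma\}.
$$

By subadditivity,

$$
\mathbb E\min(1,\Delta^\sigma)\le\delta\int\min(1,z^\sigma)\,\nu(dz)\le C\delta.
$$

Since $k\sigma>1$, estimate (4.1) follows.

Let $V_\delta$ count the points $a\in\delta\mathbb Z\cap[\eta,1/\eta]$ at which the event in (4.1) occurs. Then $\mathbb EV_\delta\le C$. By Fatou's lemma, almost surely,

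$$
\liminf_{i\to\infty}V_{2^{-i}}<\infty\quad\text{for every rational }\eta>0.\tag{4.2}
$$

**Step 3. Almost surely $e(\zeta-)\ne0$.** For deterministic $\ell>0$, let $x^\ell$ be the projection of $D|_{[0,\ell)}$. Fix $\theta\in(1/\alpha,k)$. With probability tending to $1$ as $\delta\to0$, the interval $(\ell-c_1\delta,\ell)$ contains a jump with size in $[\delta^\theta,2\delta^\theta]$.

Take the last such jump and condition on everything except its size. The size has density at most $C\delta^{-\theta}$. By (S), the sizes for which $x^\ell(\ell)=D_{\ell-}$ form a set of diameter at most $\delta^k$. Letting $\delta\to0$ gives $\mathbb P(x^\ell(\ell)=D_{\ell-})=0$.

Almost surely $D_{\zeta-}<T<D_\zeta$ [4, Chapter III]. The compensation formula gives

$$
\mathbb P(e(\zeta-)=0)=\int_0^\infty\mathbb E\big[\mathbf 1_{\{x^\ell(\ell)=D_{\ell-}<T\}}\,\nu(T-D_{\ell-},\infty)\big]\,d\ell=0.
$$

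**Step 4. Zeros cannot accumulate.** Suppose zeros of $\varphi_0$ accumulate at $s_0\in[0,\zeta]$ from one side. By Rolle's theorem, so do zeros of $\varphi_{k-1}$. Between two of the latter, $\int e=0$. The function $e$ vanishes on no interval, because its jumps are dense. So $e$ takes both strict signs arbitrarily near $s_0$ on that side, and its one-sided limit is $0$. Step 3 gives $s_0<\zeta$.

Suppose first that $x'(s_0)=\dots=x^{(k-1)}(s_0)=0$. This includes the case $s_0=0$. Then $|x(s)-x(s_0)|\le|s-s_0|^k$. By Lemma 2.1(c), $e$ has a constant sign on the side considered, which is a contradiction.

Otherwise $s_0>0$, and $x$ is monotone on a one-sided neighbourhood of $s_0$. If $x$ decreases, so does $e$, which is again a contradiction. Hence $x$ increases.

For every $M$, right continuity provides dyadic points $a_1<b_1<\dots<a_M<b_M$ in that neighbourhood with $e(a_i)>0>e(b_i)$. On every sufficiently fine dyadic grid, each $[a_i,b_i]$ contains a step with $e(a)>0\ge e(a+\delta)$. On such a step,

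$$
0<e(a)\le e(a)-e(a+\delta)\le D_{a+\delta}-D_a.
$$

Thus $V_{2^{-i}}\to\infty$ for a small rational $\eta$, contrary to (4.2).

So $Z$ is finite. Since $\varphi_0$ is continuous, (2.3) makes $u$ constant between consecutive zeros. ∎

## 5. Application to a cash management problem

We now restore Poisson noise. Let $N$ be a Poisson random measure independent of $D$, with intensity $ds\,\Pi(dz)$. Assume that $\Pi$ is carried by $\{|z|<c\}$, has finite mass $\lambda$, and satisfies $\int z\,\Pi(dz)=0$. Let $\mathcal F_s$ be the augmented filtration generated by all of $D$ and by $N$ up to operational time $s$. Controls are $v(t)=u_{E_t}$, with $u$ predictable and $|u|\le1$.

The following variant of the model in [6, Section 4] has a bounded transfer rate and a holding cost:

$$
\begin{cases}
dX_t=v(t)\,dE_t+\int z\,\tilde N(dz,dE_t),&X_0=0,\\
-dY_t=-\kappa(t)v(t)\,dE_t-\int r(t,z)\,\tilde N(dz,dE_t),&Y_T=X_T.
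\end{cases}
$$

Here $X$ is excess cash, $Y$ is utility, and $\kappa(t)$ is the price of capital. We assume that $\kappa\in C^1[0,T]$, that $\kappa(0)=1$, and that $\kappa'$ never vanishes.

**Problem 5.1.** Minimize $J(v)=\mathbb E\big[\frac12\int_0^TX_t^2\,dE_t-Y_0\big]$.

Writing $X$ in operational time from now on, we have

$$
J=\mathbb E\int_0^\zeta\big(\tfrac12X_s^2+(\kappa(D_s)-1)u_s\big)ds,\qquad
\varphi_0(s)=\kappa(D_s)-1+\mathbb E\Big[\int_s^\zeta X_a\,da\,\Big|\,\mathcal F_s\Big].
$$

**Proposition 5.1.** Problem 5.1 has a unique optimal control, and $Z$ is almost surely nowhere dense.

(a) If $\nu_2=\infty$, then $|Z|=0$ almost surely, and the optimal control is bang-bang.

(b) If $\nu_2<\infty$, then with positive probability $|u|\le1/2$ on a subset of $Z$ of positive measure. The problem with control set $\{-1,1\}$ has no solution.

For an $\alpha$-stable subordinator, case (a) is $\alpha\ge1/2$.

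*Proof.* The cost is continuous and strictly convex on a closed bounded convex subset of $L^2(\mathbf 1_{\{s<\zeta\}}ds\,d\mathbb P)$. So it has a unique minimizer, characterized by (2.3).

Condition on $D$ and write $\ell=\zeta$. The problem started at $(a,x)$ likewise has a unique optimum $u^{a,x}$. Put

$$
U(a,x)=\mathbb E\int_a^\ell(\ell-s)u_s^{a,x}\,ds,\qquad\text{so that }|U|\le\ell^2/2.
$$

Given $\mathcal F_b$, the continuation of an optimum still satisfies (2.3). Uniqueness gives

$$
\mathbb E\Big[\int_b^\ell(\ell-s)u_s^{a,x}\,ds\,\Big|\,\mathcal F_b\Big]=U(b,X_b^{a,x}).\tag{5.1}
$$

We first show that $U$ is Lipschitz. For two initial states $x,x'$, put $\xi_s=\int_a^s(u^{a,x}-u^{a,x'})$ and $d=U(a,x)-U(a,x')=\mathbb E\int_a^\ell\xi$. Adding the two variational inequalities gives $\mathbb E\int_a^\ell(x-x'+\xi)\xi\le0$. Hence

$$
d^2/\ell\le\mathbb E\int_a^\ell\xi^2\le|x-x'|\,|d|.
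$$

So $U$ is $\ell$-Lipschitz in $x$. By (5.1), it is $\ell(2+c\lambda)$-Lipschitz in time.

Along the optimum from $(0,0)$, put

$$
W_s=\int\big(U(s,X_s+z)-U(s,X_s)\big)\,\Pi(dz).
$$

Then $|W|\le\lambda\ell^2$. Between atoms of $N$, the process $W$ is $C\ell$-Lipschitz, where $C$ does not depend on $D$.

By (5.1), the process $U(s,X_s)+\int_0^s(\ell-a)u_a\,da$ is a martingale of finite variation. It therefore equals its initial value plus its compensated sum of jumps. Between atoms of $N$, its derivative is $-W$. On each such interval,

$$
\varphi_0=\kappa(D_s)-1+(\ell-s)X_s+U(s,X_s),\qquad\varphi_1=-X-W,\qquad\varphi_2=-u-\dot W
$$

is a chain driven by $D$ at level $0$, with $\Gamma_0=\kappa'$ and $\Gamma_1=0$. Lemma 3.1 gives nowhere density and part (a).

For (b), consider the event that $\ell\le\ell_0$, that $S_2(D)\le\ell^2$, and that $N$ has no atom before $\ell$. By Lemma 2.1(b) and independence, it has positive probability for every $\ell_0>0$.

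For small $\ell_0$ we have $|\dot W|\le1/2$. By (2.3), $\varphi_0\varphi_2\ge|\varphi_0|/2$, and $|\varphi_2|\le2$. On this event we also have

$$
|\varphi_0(0)|+|\varphi_1(0)|\le C\ell^2,\qquad|\varphi_1|\le C\ell,\qquad|\varphi_0(\ell-)|+\sum_{s<\ell}|\Delta\varphi_0(s)|\le C\ell^4.
$$

Integrating $(\varphi_0\varphi_1)'\ge|\varphi_0|/2$ and accounting for the jumps gives $\int_0^\ell|\varphi_0|\le C\ell^4$.

For small $\ell_0$, Lemma 3.2 therefore applies with $n=m=2$, $K=2\vee\|\kappa'\|_\infty$, $I=[\ell/3,2\ell/3]$ and $r=\ell/4$. It gives

$$
|Z\cap I|\ge\ell/3-C\ell^2>0.
$$

By (3.2), $|u|=|\dot W|\le1/2$ almost everywhere on this set.

Finally, define $u^\delta=1$ on $(i\delta,(i+1)\delta]$ if $\int_0^{i\delta}(u-u^\delta)\ge0$, and $u^\delta=-1$ otherwise. This control is predictable, and $|\int_0^s(u-u^\delta)|\le2\delta$ for all $s$. Since $\kappa(D)$ has bounded variation, the cost of $u^\delta$ tends to that of $u$. The infimum over $\{-1,1\}$ thus equals the minimum over $[-1,1]$. By uniqueness, it is not attained. ∎

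**Remark 5.1.** The bang-bang conclusions do not extend in general to a controller who sees only the past of $D$. Take $\Pi=0$, $X_0=1$, a subordinator with Laplace exponent $\xi^\alpha$, and

$$
\kappa(t)=1-\frac{(T-t)^\alpha}{\Gamma(1+\alpha)},
$$

where $\Gamma$ is Euler's function. On $\{s<\zeta\}$, the expected value of $\zeta-s$ given the past of $D$ is $1-\kappa(D_s)$. For $u=0$, the conditional switching function therefore vanishes identically. By strict convexity, $u=0$ is the unique non-anticipative optimum, for every $\alpha$.

Yet $\kappa$ is smooth with nonzero derivative on $[0,D_{\zeta-}]$. By Lemma 3.1, the controller who knows $D$ uses only $\pm1$ whenever $\alpha\ge1/2$.
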